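\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Th}{\underline{\bf Theorem}}
\newtheorem{Lem}{\underline{\bf Lemma}}
\newtheorem{Rem}{\underline{\bf Remark}}
\def\var{\mathrm{var}}
\def\cost{\mathrm{cost}}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\trans{^{\rm T}}
\def\bb{{\boldsymbol\beta}}
\def\bxi{{\boldsymbol\xi}}
\def\X{{\bf X}}
\def\Z{{\bf Z}}
\def\x{{\bf x}}
\def\z{{\bf z}}
\def\va{{\bf a}}
\def\vb{{\bf b}}
\def\vc{{\bf c}}
\def\vd{{\bf d}}
\def\ve{{\bf e}}
\def\vi{{\bf i}}
\def\vm{{\bf m}}
\def\vu{{\bf u}}
\def\vv{{\bf v}}
\def\vy{{\bf y}}
\def\mB{\mathcal{B}}
\def\mW{\mathcal{W}}
\def\la{\langle}
\def\ra{\rangle}

\begin{document}
\title{Minimax Rates for the Index of an Individualized Treatment Effect\\ with a Rough Link and a Rough Covariate Density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

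\begin{abstract}
Under known covariate adjusted randomization, the index of a single index treatment effect can be estimated at the root-$n$ rate without modeling the baseline response, provided that the other nuisance functions are smooth. We determine how much smoothness this takes. The dimension is fixed and the baseline is bounded. The link is bounded, bounded away from being constant, and H\"older of order $s\in[0,1]$. On a known ball, the covariate density is bounded below and H\"older of order $r\in(0,1]$. For every such $(s,r)$ we find the minimax rate up to logarithmic factors. The root-$n$ rate is attained if $r>1/4$ or $s+r>1/2$, and is unattainable if $r<1/4$ and $s+r<1/2$. In the latter region the rate can be polynomially faster or polynomially slower than the usual rate for doubly robust functionals, and its exponent passes through infinitely many regimes. The lower bound holds even when the baseline is known and the errors are standard normal.
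\end{abstract}

\section{Introduction}\label{sec:intro}

An individualized treatment rule recommends a treatment to the patients who are expected to benefit from it. To learn such a rule from a trial, one needs the treatment effect as a function of the covariates, but not the baseline response. A single index model for the effect keeps the rule interpretable while leaving its shape free (Song et al., 2017; Liang and Yu, 2022). Ghosh, Ma, Song and Zhong (2021) studied this model under covariate adjusted randomization. The data are $n$ independent copies of $(\X,Z,Y)$, where
\begin{equation}\label{eq:model}
Y=f(\X)+Zg(\bb\trans\X)+\epsilon .
\end{equation}
Here $\X=(X_1,\X_L\trans)\trans\in\mathbb R^p$, the law of the treatment $Z$ given $\X$ is known, $\epsilon$ is an independent normal error, and $\bb=(1,\bb_L\trans)\trans$. The baseline $f$, the link $g$ and the covariate density $\eta$ are unknown.

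The estimating equations of Ghosh et al.\ involve two functions of the index. One is $g$. The other is a weighted conditional mean of $\X_L$, which is determined by $\eta$ because the randomization is known. Either may be misspecified if the other is estimated. Their root-$n$ theory rests on kernel smoothing and on differentiability of the link, the index density and the conditional moments. This raises the question of how little smoothness in $g$ and $\eta$ suffices, and of how one can be traded for the other.

Root-$n$ estimators of an index are classical for smooth links (Powell, Stock and Stoker, 1989; Ichimura, 1993; Hristache, Juditsky and Spokoiny, 2001), and Ma and Zhu (2013) developed doubly robust versions. Rough links can be handled when the covariates are elliptical or have linear conditional means (Li and Duan, 1989; Eftekhari, Banerjee and Ritov, 2021; Lanteri, Maggioni and Vigogna, 2022). Saidi and Kuchibhotla (2026) allow links of locally bounded variation in a generalized model, at a rate that depends on the dimension.

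The closest theory concerns doubly robust functionals with an observed covariate. If that covariate is scalar and the two nuisance functions have H\"older orders $s$ and $r$, no estimator converges faster than $n^{-\alpha_{\rm DR}}$, where
\[
\alpha_{\rm DR}=\min\left\{\frac12,\ \frac{2(s+r)}{1+2(s+r)}\right\}
\]
(Robins et al., 2009). Higher order influence functions attain this rate when $s+r>1/2$ (Liu et al., 2017), and below that threshold under further smoothness of the covariate density (Robins et al., 2008, 2017). Since $\bb\trans\X$ is scalar, one might expect the same exponent for $\bb$. We show that this expectation fails in both directions. We are not aware of earlier work that determines the trade-off between $s$ and $r$ for an unknown index.

Our conditions are listed in Supplementary Material \ref{sec:cond}. In brief, $p$ is fixed, $f$ is bounded, and $\var(Z\mid\X)$ is bounded below. The link is bounded, bounded away from being constant, and H\"older of order $s\in[0,1]$, where $s=0$ means merely measurable. On a known ball, $\eta$ is bounded below and H\"older of order $r\in(0,1]$.

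To describe the rate, put $\nu=\max\{1,2/(1+4s)\}$. A \emph{ladder} is a finite sequence $\mu=(\mu_1,\dots,\mu_k)$ with $k\ge1$, all $\mu_j\ge1$, and $\mu_k\ge\nu$. With $\mu_0=0$, let
\[
\cost(\mu)=\sum_{j=1}^k(\mu_j-1),\qquad
P_j(\mu)=s\mu_j+r\sum_{i=1}^j\max(\mu_{i-1},\mu_i),
\]
and define
\begin{equation}\label{eq:alpha}
\alpha=\alpha(s,r)=\min\left[\frac12,\ \min_{\text{ladders }\mu}\ \max\left\{\frac{1-\cost(\mu)}2,\ P_1(\mu),\dots,P_k(\mu)\right\}\right].
\end{equation}
The inner minimum is attained because $P_k(\mu)\ge r\sum_j\mu_j$. Only $k\le1/(2r)$ can matter, and for each $k$ the minimization is a linear program.

Our contributions are as follows. First, the minimax rate for $\bb$ is $n^{-\alpha}$, up to logarithmic factors, for all $(s,r)$ in the above range. Second, it is exactly $n^{-1/2}$ if $r>1/4$ or $s+r>1/2$, and polynomially slower if $r<1/4$ and $s+r<1/2$. Thus slightly more than a quarter of a derivative in the density makes smoothness of the link unnecessary. Third, we evaluate $\alpha$ in closed form when $s\le r$ and when $s\ge1/4$. It exceeds $\alpha_{\rm DR}$ when $s<r<1/4$. For $1/4\le s<1/2$ and small $r$ it is less than $\alpha_{\rm DR}$, and its formula changes infinitely often as $r$ decreases to zero.

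Section \ref{sec:method} constructs the estimator. Section \ref{sec:theory} states the lower and upper bounds, and Section \ref{sec:multi} extends them to doses and to several arms. Section \ref{sec:num} gives numerical values and Section \ref{sec:disc} concludes. Proofs are in the Supplementary Material.

Throughout, $C$ is a constant that depends only on $p,s,r$ and the constant in the regularity conditions. We write $A\lessapprox B$ for $A\le(\log n)^CB$, and all inequalities are for large $n$. We write $\mB_R$ for the ball of radius $R$ about the origin, $\la\cdot,\cdot\ra$ for the Lebesgue inner product or the integral of a function against a measure, and $\tau(\x)=g(\bb\trans\x)$.

\section{Estimation of $\bb$}\label{sec:method}

\subsection{Basic estimation}\label{sec:basic}

Following Ghosh et al.\ (2021), let $\wt Y=\{Z-E(Z\mid\X)\}Y/\var(Z\mid\X)$. Then $E(\wt Y\mid\X)=\tau(\X)$ and $E(\wt Y^2\mid\X)\le C$.

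We recover $\bb$ from weighted average derivatives, as in Powell et al.\ (1989). Let $w_1,\dots,w_{q_0}$ be the smooth functions supported in $\mB_1$ that are fixed in Supplementary Material \ref{sec:cond}. Let $\Theta$ be the matrix with entries $\la\partial_lw_j,\tau\ra$, and $\vartheta$ its first column. Since $\tau$ is constant in directions orthogonal to $\bb$, we have $\Theta=\vartheta\bb\trans$. Our conditions give $|\vartheta|\ge1/C$. Given an estimate $\wt\Theta$ with first column $\wt\vartheta$, let $\wt\bb$ minimize $|\wt\Theta-\wt\vartheta\vb\trans|$ over the parameter set. Then $|\wt\vartheta||\wt\bb-\bb|\le2|\wt\Theta-\wt\vartheta\bb\trans|$, and since the parameter set is bounded,
\begin{equation}\label{eq:lip}
|\wt\bb-\bb|\le C|\wt\Theta-\Theta|.
\end{equation}

It remains to estimate linear functionals $\la\ell,\tau\ra$. From half of the data, compute a kernel density estimator $\wh\eta$ with a smooth, nonnegative, compactly supported kernel and bandwidth $n^{-1/(2p+6)}$. If $\wh\eta$ vanishes somewhere on $\mB_3$, return any value of $\bb$. Fix a smooth cutoff $\chi$ that equals one on $\mB_2$ and vanishes outside $\mB_3$. A \emph{fold} of $n'$ further observations gives the signed measures
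\[
\wh U=\frac1{n'}\sum_i\frac{\chi(\X_i)}{\wh\eta(\X_i)}\delta_{\X_i}-\chi,\qquad
\wh M=\frac1{n'}\sum_i\frac{\chi(\X_i)\wt Y_i}{\wh\eta(\X_i)}\delta_{\X_i}.
\]
Given $\wh\eta$, their means are $U=\chi(\eta/\wh\eta-1)$ and $M=(\chi+U)\tau$. For $\ell$ supported in $\mB_1$, the estimator $\la\ell,\wh M\ra$ therefore has bias $\la U\ell,\tau\ra$.

\subsection{Bias correction for a pair of candidates}\label{sec:pair}

Let $\va$ and $\vb$ be two candidate values of $\bb$. We construct a correction that works if either of them is right. Let $\kappa$ be a smooth even probability density supported in the unit ball of $\mathbb R^{p-1}$, and let $\kappa_n(\vv)=(\log n)^{p-1}\kappa(\vv\log n)$. Put
\[
K_\va\psi(\x)=\int\psi(x_1-\va_L\trans\vv,\ \x_L+\vv)\kappa_n(\vv)d\vv,\qquad K=K_\va+K_\vb-K_\va K_\vb .
\]
The operator $K_\va$ averages along the level sets of $\va\trans\x$, and $K$ is a Boolean sum in the sense of Gordon (1971). Thus $K\tau=\tau$ if $\bb\in\{\va,\vb\}$. The bias $\la U\ell,\tau\ra$ can then be removed by replacing $\ell$ with $\ell-K(U\ell)$. This leaves a smaller bias of the same form, so the step can be repeated. Because $U$ has to be estimated, each step can retain only some frequencies.

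Let $\varphi$ be an even Schwartz function whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Let $S_L$ be convolution in the first coordinate with $\varphi_L=L\varphi(L\,\cdot)$, and let $H_L=I-S_L$. Define
\[
\Pi_L(V)\phi=S_L(V\phi)+H_L\{(S_LV)\phi\}=V\phi-H_L\{(H_LV)\phi\}.
\]
This discards the part of $V\phi$ in which both $V$ and the product oscillate faster than $L$. For $L_i=2^iL_0$, with $L_0$ specified below, put
\[
T_0(V)=K\Pi_{L_0}(V),\qquad T_i(V)=K\{\Pi_{L_i}(V)-\Pi_{L_{i-1}}(V)\}\quad(i\ge1).
\]

Let $c_0=r/(2p+6)$ and $m=\lceil2/c_0\rceil$. A \emph{word} is a sequence $\vi=(i_1,\dots,i_l)$ of nonnegative integers, of length $|\vi|=l\in\{0,\dots,m\}$. Its \emph{profile} lists the numbers $\log_nL_{i-1}$ for its nonzero letters $i$, in order. Let $\mW_0$ be the set of words with no nonzero letter. If $r<s<1/2-r$, let $\mW$ be the set of words whose profile $\mu$ satisfies $Q_j(\mu)<\alpha$ for all $j$, where
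\begin{equation}\label{eq:Q}
Q_j(\mu)=(s-r)\max(\mu_j,\nu)+r\max(\mu_1,\dots,\mu_j,\nu)+r\sum_{i=1}^j\mu_i .
\end{equation}
Otherwise let $\mW=\mW_0$. The number $n^{-Q_j}$ will bound the bias left by omitting the corresponding step. From $m+1$ independent folds, compute $\wh U_1,\dots,\wh U_m$ and $\wh M$, and set
\begin{equation}\label{eq:F}
\wh F(\ell)=\sum_{\vi=(i_1,\dots,i_l)\in\mW}(-1)^{l}\big\la T_{i_l}(\wh U_l)\cdots T_{i_1}(\wh U_1)\ell,\ \wh M\big\ra .
\end{equation}
Let $\wh F_0$ be the same sum over $\mW_0$. Truncated higher order corrections are due to Robins et al.\ (2008, 2017). Splitting a product by frequency goes back to Bony (1981), and was used for integral functionals by Kerkyacharian and Picard (1996).

\subsection{Proposed estimator}\label{sec:best}

When $s<1/4$, the link may oscillate too much for this correction. In that case the oscillation itself reveals the index. Let $N$ be the smallest $L_i$ that is at least $n^\nu$, and let
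\[
\varpi(\x)=n^{-2\min\{{\rm dist}(\x,\mB_1),1\}}(1+|\x|)^{-p}.
\]
For $\vc\in\{\va,\vb\}$, put $\ell_{i,\x}=K_\vc S_{L_i}H_{L_0}\delta_\x$. With two independent copies $\wh F_0$ and $\wh F_0'$, we measure the oscillation in direction $\vc$ by
\begin{equation}\label{eq:G}
\wh G(\vc)=\sum_{i:L_i\le N}L_i^{-r}\left\{\int\varpi(\x)^2\wh F_0(\ell_{i,\x})\wh F_0'(\ell_{i,\x})d\x\right\}_+^{1/2}.
\end{equation}

We use one of two choices of tuning constants.
\begin{itemize}
\item[(I)] If $r\le1/4$ and $s+r\le1/2$, take $L_0=n$, $\gamma=n^{-(s+r)\nu}$ and $J=2\lceil\log n\rceil+1$. Let $\Lambda$ be a sufficiently large power of $\log n$.
\item[(II)] If $r>1/4$ or $s+r>1/2$, take $L_0=n^{1-\varepsilon}$, $\gamma=n^{-1/2-\varepsilon}$ and $\Lambda=n^{\varepsilon/2}$. Here $\varepsilon\in(0,c_0]$ is so small that $L_0^{-s-r}\le\gamma$ if $s\ge1/4$, and $L_0^{1/4-r}\le n^{-\varepsilon}$ if $s<1/4$. Let $J$ be a sufficiently large odd constant.
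\end{itemize}
The estimator is a tournament in the style of Birg\'e (2006).
\begin{enumerate}
\item Compute $\wh\eta$. Split the remaining data into $J$ batches, each with $2(m+1)$ folds of equal size. Fix an $n^{-6}$-net of the parameter set with $O(n^{6p})$ points.
\item For each pair $\{\va,\vb\}$ in the net and each batch, compute $\wh G(\va)$, $\wh G(\vb)$ and the numbers $\wh F(S_{L_0}\partial_lw_j)$. Let $\wt G(\va)$, $\wt G(\vb)$ and $\wt\Theta_{jl}$ be their medians over the batches.
\item If $s<1/4$ and $\max\{\wt G(\va),\wt G(\vb)\}>\Lambda^2\gamma$, the candidate with the larger $\wt G$ wins. Otherwise the candidate closer to the vector $\wt\bb$ obtained from $\wt\Theta$ wins. Ties are broken in a fixed order.
\item Let $\wh\bb$ be a point of the net that minimizes the largest distance to a point that beats it. This distance is zero for an unbeaten point.
\end{enumerate}

\section{Lower bound and large sample property}\label{sec:theory}

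Let $\mathcal P(s,r)$ be the set of distributions that satisfy \eqref{eq:model} and Conditions C1--C4 of Supplementary Material \ref{sec:cond}, for a given randomization scheme.

\begin{Th}\label{th:lower}
Let $0\le s\le1$ and $0<r\le1$. For all large $n$, every estimator $\bar\bb$ satisfies
\[
\sup_{\mathcal P(s,r)}E|\bar\bb-\bb|\ \ge\ \max\left\{(\log n)^{-C}n^{-\alpha(s,r)},\ C^{-1}n^{-1/2}\right\}.
\]
This remains true when the supremum is restricted to $f=0$ and $\epsilon\sim N(0,1)$.
\end{Th}

\begin{Th}\label{th:upper}
Let $0\le s\le1$ and $0<r\le1$. For all large $n$, the estimator of Section \ref{sec:best}, tuned to $(s,r)$, satisfies
\[
\sup_{\mathcal P(s,r)}E|\wh\bb-\bb|\ \le\ (\log n)^Cn^{-\alpha(s,r)} .
\]
If $r>1/4$ or $s+r>1/2$, the right side can be replaced by $Cn^{-1/2}$.
\end{Th}

\begin{Th}\label{th:explicit}
Let $0\le s\le1$ and $0<r\le1$.
\begin{itemize}
\item[(a)] $\alpha=1/2$ if and only if $r\ge1/4$ or $s+r\ge1/2$.
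\item[(b)] If $s\le r<1/4$, then $\alpha=2(s+r)/(1+4s)$.
\item[(c)] If $s\ge1/4$ and $s+r<1/2$, then
\begin{equation}\label{eq:stair}
\alpha=\min_{k\ge1}\ \frac{(k+1)(s+r)}{2(s+r)+\sum_{j=0}^{k-1}(1-r/s)^j}.
\end{equation}
In this region, $\alpha=\alpha_{\rm DR}$ if $2r(1+s)\ge s(1-2s)$, and $\alpha<\alpha_{\rm DR}$ otherwise. For fixed $s$, every $k\ge1$ is the unique minimizer on some interval of values of $r$, and $\alpha-s\sim\{2s(1-2s)r\}^{1/2}$ as $r\to0$.
\end{itemize}
\end{Th}

\begin{Rem}\rm
The ladder in \eqref{eq:alpha} describes the least favorable distributions. Two indices at distance $\delta$ give effects that differ by about $\delta$. An oscillation of frequency $n^{\mu_1}$ in one link, correlated with an oscillation of the density, hides this difference from single observations. This first step follows the mixture arguments of Birg\'e and Massart (1995) and Robins et al.\ (2009). Pairs of patients with nearly equal index values still reveal the difference. We hide it from pairs by an oscillation of frequency $n^{\mu_2}$ along the \emph{other} index, then from triples by returning to the first index, and so on. After $k$ steps, the difference in means is visible essentially only on chains of $k+1$ patients, of which there are about $n^{1-\cost(\mu)}$. The constraint $\delta\le n^{-P_j(\mu)}$ keeps the $j$th step within the H\"older classes. The constraint $\mu_k\ge\nu$ keeps the last oscillation below the detection boundary for quadratic tests (Ingster and Suslina, 2003).
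\end{Rem}

\section{Estimation when $Z$ is continuous or categorical}\label{sec:multi}

Ghosh et al.\ (2021) also consider
\begin{equation}\label{eq:multi}
Y=f(\X)+\sum_{d=1}^{d_0}Z_dg_d(\bb\trans\X)+\epsilon ,
\end{equation}
where $Z_d$ is the $d$th power of a dose or the indicator of the $d$th arm. Write $\Z=(Z_1,\dots,Z_{d_0})\trans$.

\begin{Th}\label{th:multi}
Let $d_0$ be fixed. Assume C1--C4 with the following changes: $|Z_d|\le1$ for all $d$, the eigenvalues of ${\rm cov}(\Z\mid\X)$ are at least $1/C_0$, every $g_d$ satisfies C2, and at least one $g_d$ satisfies C4. Then the lower bound of Theorem \ref{th:lower} holds in model \eqref{eq:multi}, and some estimator attains the bounds of Theorem \ref{th:upper}. The constants may depend on $d_0$.
\end{Th}

\section{Numerical illustration}\label{sec:num}

Table \ref{tab} evaluates Theorem \ref{th:explicit}. In the first three columns, the index is easier to estimate than a doubly robust functional with the same smoothness. In the last three it is harder.

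\begin{table}[!ht]
\centering
\caption{The minimax exponent, the doubly robust exponent, and the minimizer in \eqref{eq:stair}.}\label{tab}
\begin{tabular}{lccccccc}
\hline
$s$&0&0&0.10&0.25&0.25&0.25&0.25\\
$r$&0.10&0.30&0.20&0.10&0.04&0.02&0.01\\\hline
$\alpha$&0.200&0.500&0.429&0.412&0.360&0.327&0.303\\
$\alpha_{\rm DR}$&0.167&0.375&0.375&0.412&0.367&0.351&0.342\\
$k$&&&&1&2&3&4\\\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:disc}

The link and the covariate distribution play symmetric roles in the double robustness of the estimating equations, but not in the minimax rate. Under C1--C4, the root-$n$ rate of Ghosh et al.\ (2021) extends to $r>1/4$ or $s+r>1/2$, and no estimator extends it past the boundary of this region.

We have not determined the logarithmic factors. In particular, we do not know whether the exact root-$n$ rate holds on that boundary. The estimator requires $(s,r)$ to be known and searches a fine net, so it establishes attainability and is not meant for routine use. In the lower bound, the covariates are supported on two disjoint balls, with a H\"older density on each.

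\begin{center}{\large\bf REFERENCES}\end{center}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Birg\'e, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 42, 273--325.
\item Birg\'e, L. and Massart, P. (1995). Estimation of integral functionals of a density. \emph{Ann. Statist.} 23, 11--29.
\item Bony, J.-M. (1981). Calcul symbolique et propagation des singularit\'es pour les \'equations aux d\'eriv\'ees partielles non lin\'eaires. \emph{Ann. Sci. \'Ecole Norm. Sup.} 14, 209--246.
\item Eftekhari, H., Banerjee, M. and Ritov, Y. (2021). Inference in high-dimensional single-index models under symmetric designs. \emph{J. Mach. Learn. Res.} 22. arXiv:1909.03540.
\item Ghosh, T., Ma, Y., Song, R. and Zhong, P. (2021). Flexible inference of optimal individualized treatment strategy in covariate adjusted randomization with multiple covariates. arXiv:2111.10425.
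\item Gordon, W. J. (1971). Blending-function methods of bivariate and multivariate interpolation and approximation. \emph{SIAM J. Numer. Anal.} 8, 158--177.
\item Hristache, M., Juditsky, A. and Spokoiny, V. (2001). Direct estimation of the index coefficient in a single-index model. \emph{Ann. Statist.} 29, 595--623.
\item Ichimura, H. (1993). Semiparametric least squares (SLS) and weighted SLS estimation of single-index models. \emph{J. Econometrics} 58, 71--120.
\item Ingster, Y. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. \emph{Ann. Statist.} 24, 485--507.
\item Lanteri, A., Maggioni, M. and Vigogna, S. (2022). Conditional regression for single-index models. \emph{Bernoulli} 28. arXiv:2002.10008.
\item Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. \emph{Ann. Statist.} 17, 1009--1052.
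\item Liang, M. and Yu, M. (2022). A semiparametric approach to model effect modification. \emph{J. Amer. Statist. Assoc.} 117, 752--764.
\item Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.
\item Ma, Y. and Zhu, L. (2013). Doubly robust and efficient estimators for heteroscedastic partially linear single-index models allowing high dimensional covariates. \emph{J. R. Stat. Soc. B} 75, 305--322.
\item Powell, J. L., Stock, J. H. and Stoker, T. M. (1989). Semiparametric estimation of index coefficients. \emph{Econometrica} 57, 1403--1430.
\item Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2, 335--421.
\item Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3, 1305--1321.
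\item Robins, J., Li, L., Mukherjee, R., Tchetgen Tchetgen, E. and van der Vaart, A. (2017). Minimax estimation of a functional on a structured high-dimensional model. \emph{Ann. Statist.} 45, 1951--1987.
\item Saidi, T. L. and Kuchibhotla, A. (2026). Locally linear generalized single index regression. arXiv:2611.22011.
\item Song, R., Luo, S., Zeng, D., Zhang, H. H., Lu, W. and Li, Z. (2017). Semiparametric single-index model for estimating optimal individualized treatment strategy. \emph{Electron. J. Stat.} 11, 364--384.
\end{list}}

\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{equation}{0}
\setcounter{subsection}{0}

\subsection{List of regularity conditions}\label{sec:cond}

The dimension $p\ge2$ is fixed, and $C_0$ is a fixed constant that is sufficiently large in terms of $p$.
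\begin{enumerate}
\item[C1.] The law of $Z$ given $\X$ is known, $|Z|\le1$ and $\var(Z\mid\X)\ge1/C_0$. The error is $N(0,\sigma^2)$ with $\sigma\le C_0$ and is independent of $(\X,Z)$. The baseline is measurable with $|f|\le C_0$. The parameter set is $\{\bb:\beta_1=1,\ |\bb_L|\le1\}$.
\item[C2.] The link is Borel measurable with $|g|\le C_0$. If $s>0$, then also $|g(t)-g(t')|\le C_0|t-t'|^s$.
\item[C3.] On $\mB_4$, $\X$ has a density $\eta$ with $1/C_0\le\eta\le C_0$ and $|\eta(\x)-\eta(\x')|\le C_0|\x-\x'|^r$. Outside $\mB_4$ its law is unrestricted.
\item[C4.] $|\la\partial_1w,\tau\ra|\ge1/C_0$ for some smooth $w$, supported in $\mB_1$, whose derivatives of order at most two are bounded by one.
\end{enumerate}
Condition C4 quantifies the requirement that the effect not be constant, which is needed to identify $\bb$. The functions $w$ in C4 form a totally bounded set in the $C^1$ norm. We can therefore fix finitely many of them, $w_1,\dots,w_{q_0}$, so that $\max_j|\la\partial_1w_j,\tau\ra|\ge1/(2C_0)$ throughout $\mathcal P(s,r)$.

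\subsection{Proof of Theorem \ref{th:lower}}

Take $f=0$, $\sigma=1$, $\bb^0=\ve_1$ and $\bb^1=\ve_1+\delta\ve_2$. Every link below is multiplied by a fixed smooth cutoff that equals one on $[-5,5]$ and vanishes outside $[-6,6]$. We omit this factor from the notation.

With $g(t)=t$ and $\X$ uniform on $\mB_4$, the Kullback--Leibler divergence between the two sample laws is at most $8n\delta^2$. Le Cam's two point bound gives the term $C^{-1}n^{-1/2}$. From now on $\alpha<1/2$, and $\mu$ is a ladder that attains \eqref{eq:alpha}.

\paragraph{Step 1: construction.} Let $\Lambda_0=(\log n)^4$ and $\delta=\Lambda_0^{-k-1}n^{-\alpha}$. For $1\le j\le k$, let
\[
N_j=n^{\mu_j}\log n,\qquad b_j=\Lambda_0^{-1}n^{-r\max(\mu_{j-1},\mu_j)},\qquad a_j=\frac{\delta}{b_1\cdots b_j}.
\]
Then $\delta\le a_1\le\dots\le a_k$. The inequalities $P_j(\mu)\le\alpha$, $\mu_k\ge\nu$ and $1-\cost(\mu)\le2\alpha$ give, in turn,
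\begin{equation}\label{eq:budget}
a_j\le\Lambda_0^{-1}n^{-s\mu_j},\qquad \frac{n^2a_k^4}{N_k}\le\Lambda_0^{-4},\qquad n\delta^2\prod_{j=1}^k\frac n{N_j}\le\Lambda_0^{-2}.
\end{equation}

Put $N_{k+1}=N_k$. Let $\zeta$ be smooth and supported in $[-1,1]$, with $\sum_{l\in\mathbb Z}\zeta(t-l)^2=1$. With independent $N(0,1)$ coefficients $\omega_{jl}$, define
\[
\xi_j(t)=\sum_l\omega_{jl}\zeta(N_jt-l),\qquad 1\le j\le k+1,\quad|t|\le6.
\]
Level $j$ uses the direction $\bb^{(j)}=\bb^0$ if $k-j$ is even, and $\bb^{(j)}=\bb^1$ otherwise. Let $\bxi(\x)\in\mathbb R^k$ have entries $\xi_j(\bb^{(j)\rm T}\x)$. For each $\x\in\mB_4$, this vector is standard normal.

Let $B$ be the symmetric tridiagonal $k\times k$ matrix with zero diagonal and $B_{j-1,j}=b_j$. Put $\Sigma=I+B$, $\Omega=\Sigma^{-1}$ and $\vm(\x)=(b_1x_2,0,\dots,0)\trans$. Writing $\phi_\Sigma$ for the $N(0,\Sigma)$ density, define the Mehler type kernel
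\[
\rho(\x)=\phi_\Sigma\{\bxi(\x)-\vm(\x)\}\big/\phi_I\{\bxi(\x)\}.
\]
Under both hypotheses, the covariate density is
\[
\eta(\x)=\frac{\rho(\x)}{2|\mB_4|},\qquad \eta(\x+12\ve_1)=\frac{2-\rho(\x)}{2|\mB_4|}\qquad(\x\in\mB_4),
\]
and zero elsewhere.

The cofactor formula gives $\Omega_{jk}=(-1)^{k-j}b_{j+1}\cdots b_k\{1+o(1)\}$. Let $c=\delta/(b_1\Omega_{1k})$, so that $|c\,\Omega_{jk}|\sim a_j$. Hypothesis $h\in\{0,1\}$ has index $\bb^h$ and link
\[
g_0(t)=t+c\!\!\sum_{j\le k,\ k-j\ \rm even}\!\!\Omega_{jk}\xi_j(t),\qquad
g_1(t)=t-c\!\!\sum_{j\le k,\ k-j\ \rm odd}\!\!\Omega_{jk}\xi_j(t)+c\,\Omega_{kk}^{1/2}\xi_{k+1}(t).
\]
Both effects $\tau_h(\x)=g_h(\bb^{h\rm T}\x)$ vanish on the translated ball. On $\mB_4$,
\begin{equation}\label{eq:diff}
\tau_0=\tau_*+\Delta,\qquad \tau_1=\tau_*+c\,\Omega_{kk}^{1/2}\xi_{k+1}(\bb^{1\rm T}\x),\qquad \Delta(\x)=c\,\ve_k\trans\Omega\{\bxi(\x)-\vm(\x)\},
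\end{equation}
where $\tau_*$ involves only levels below $k$.

Our prior conditions each of the polynomially many $\omega_{jl}$ on $|\omega_{jl}|\le\log n$. The coefficients remain independent. We check that the prior is supported in $\mathcal P(s,r)$.

The function $\log\rho$ is a quadratic polynomial in $(\bxi,x_2)$ with coefficients $O(n^{-r})$. Since $\Omega-I=-B\Omega$, every monomial containing $\xi_j$ has a coefficient of order $b_j+b_{j+1}\le2\Lambda_0^{-1}n^{-r\mu_j}$, where $b_{k+1}=0$. Also $\|\xi_j\|_\infty\le C\log n$, and the H\"older norm of $\xi_j$ of any order $u\le1$ is at most $CN_j^u\log n$. Hence $\|\rho-1\|_\infty\le n^{-r}$, and the order $r$ H\"older norm of $\rho-1$ tends to zero. So $\eta$ is a probability density satisfying C3. By \eqref{eq:budget}, the order $s$ H\"older norm of $g_h(t)-t$ tends to zero. This gives C2 and C4.

It suffices to show that the total variation distance between the two mixture laws of the data tends to zero. Every estimator then has maximum risk at least $\{1/2-o(1)\}\delta$.

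\paragraph{Step 2: reduction to components.} The covariates and treatments have the same joint law under the two mixtures, so we condition on them. Let $\x_i$ be $\X_i$, translated back to $\mB_4$ if necessary, and call $i$ \emph{active} if $\X_i\in\mB_4$. Because $\rho+(2-\rho)=2$, the $\x_i$ are independent and uniform on $\mB_4$. Inactive responses are standard normal under both hypotheses and can be discarded.

Join $i\ne i'$ by an edge of level $j\le k+1$ if $|\bb^{(j)\rm T}(\x_i-\x_{i'})|\le2/N_j$. Different connected components involve disjoint sets of coefficients. Thus the posterior of the coefficients and the conditional law of the responses both factor over components.

Fix a component $\mathcal C$ of size $q\le\log n$. Let $d^2_{\mathcal C}$ be the squared Hellinger distance between its two conditional response laws. Its likelihood for the coefficients is
\[
\mathcal L=\prod_{i\in\mathcal C\ \rm active}\rho(\x_i)\prod_{i\in\mathcal C\ \rm inactive}\{2-\rho(\x_i)\}.
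\]
Let $E_\omega$ denote expectation under the untruncated normal law. H\"older's inequality and the size of the coefficients of $\log\rho$ give $E_\omega\mathcal L^2\le C^q$. They also give $E_\omega\prod_{i\in S}\rho(\x_i)\le C$ for every $S\subset\mathcal C$. On the support of the prior, $\mathcal L=1+o(1)$. The complement of that support has normal probability at most $\exp\{-(\log n)^2/3\}$. We may therefore compute the response laws and the posterior means of $\Delta(\x_i)$ with $E_\omega$ and the signed weight $\mathcal L$. The resulting errors, in total variation and in absolute value respectively, are at most $n^{-10}$.

\paragraph{Step 3: components with no edge of level $k$ or $k+1$.} In such a component, the values of $\xi_k$ and $\xi_{k+1}$ at the different points are independent under $E_\omega$. For active $i$, multiply the density of $\xi_k(\bb^{0\rm T}\x_i)$ by $\rho(\x_i)$. Up to a factor depending only on lower levels, the result is the conditional density of the last coordinate of $N\{\vm(\x_i),\Sigma\}$ given the others. Under this density, $\Delta(\x_i)$ is $N(0,c^2\Omega_{kk})$, whatever the lower levels are. The second term of $\tau_1$ in \eqref{eq:diff} has the same law. Hence $d_{\mathcal C}^2\le Cn^{-10}$.

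\paragraph{Step 4: the remaining components.} Let $\vu_h$ have entries $Z_i\{\tau_h(\x_i)-x_{i1}\}$ for active $i\in\mathcal C$, and let $\bar\vu_h$ be its posterior mean. Then $|\vu_h|\le u:=Ca_k(\log n)^{3/2}\le1$.

Relative to the standard normal law, the vector with entries $Y_i-Z_ix_{i1}$ has a density $l_h(\vy)$, equal to the posterior mean of $\exp(\vu_h\trans\vy-|\vu_h|^2/2)$. Take norms under that normal law. Minkowski's inequality gives $\|l_h-1-\bar\vu_h\trans\vy\|_4\le Cu^2$. Jensen's inequality gives $l_0\ge\exp(\bar\vu_0\trans\vy-1/2)$, so $\|1/l_0\|_2\le C$. Therefore
\begin{equation}\label{eq:hell}
d_{\mathcal C}^2\le\|l_0-l_1\|_4^2\,\|1/l_0\|_2\le C|\bar\vu_0-\bar\vu_1|^2+Ca_k^4(\log n)^6 .
\end{equation}

Level $k+1$ has posterior mean zero, so only $E_\omega\{\mathcal L\Delta(\x_i)\}$ matters in the first term. Expand $\mathcal L$ as a linear combination of products $\prod_{i\in S}\rho(\x_i)$, where $S$ contains all active points. The absolute values of the coefficients sum to at most $3^q$.

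Fix $S$, and let $E_S$ denote expectation under the normal law tilted by this product. Stack the vectors $\bxi(\x_i)$ and $\vm(\x_i)$ over $i\in S$, and let $B$ and $\Omega$ act on each block. Under $E_\omega$, the stacked vector $\bxi$ has covariance $I+O$. The entries of $O$ are bounded by one. They vanish unless they link the same level at two distinct points joined by an edge of that level.

The gradient of the logarithm of the tilt is $\bxi-\Omega(\bxi-\vm)$. Put $\vd=E_S\,\Omega(\bxi-\vm)$. Gaussian integration by parts gives $E_S\bxi=(I+O)(E_S\bxi-\vd)$. By definition, $E_S\bxi-\vd=\vm+B\vd$. Hence $\vd=O(\vm+B\vd)$. Since $\|OB\|\le Cqn^{-r}\to0$,
\begin{equation}\label{eq:walk}
\vd=\sum_{l\ge0}(OB)^lO\vm,\qquad E_S\Delta(\x_i)=c\,d_{ik}.
\end{equation}
It follows that
\[
|E_S\Delta(\x_i)|\le4|c|b_1\sum_{l\ge0}q^{l+1}(B^l)_{k1}\le Cq^k|c|\,b_1\cdots b_k\le Cq^k\delta .
\]
In \eqref{eq:walk}, each factor $O$ moves along an edge, and each factor $B$ changes the level by one. So $d_{ik}=0$ unless $\mathcal C$ contains a \emph{complete walk}, by which we mean a walk whose edge levels start at $k$, end at $1$, and change by $\pm1$ at each step. Consecutive edges of such a walk use different directions. We conclude that
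\begin{equation}\label{eq:mean}
|\bar\vu_0-\bar\vu_1|^2\le C^q\delta^2\,I(\mathcal C\text{ contains a complete walk})+n^{-10}.
\end{equation}

\paragraph{Step 5: counting.} Given one point, another is joined to it at level $j$ with probability at most $C/N_j\le C/(n\log n)$. Consider a connected pattern on $t$ distinct points, with prescribed edge levels, whose expected number of copies is $P$. A component of size $q$ that contains a copy is spanned by that copy and a forest rooted at its points. There are at most $q^{q-t}$ such forests on given points. The expected number of these components is therefore at most
\[
P\binom n{q-t}q^{q-t}\left(\frac C{n\log n}\right)^{q-t}\le Pe^q\left(\frac C{\log n}\right)^{q-t}.
\]
Taking $t=1$ shows that, with probability tending to one, no component has more than $\log n$ points. Summing over $q$ shows that, for any constant $C_1\ge1$, the expected sum of $C_1^{|\mathcal C|}$ over components containing a copy is at most $2(eC_1)^tP$. We apply this to three kinds of pattern.
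\begin{itemize}
\item An edge of level $k$ or $k+1$ has $P\le Cn^2/N_k$.
\item A complete walk on $t$ distinct points uses each of the levels $1,\dots,k$. It has $P\le Cn\{\prod_{j\le k}(n/N_j)\}(C/\log n)^{t-k-1}$.
\item A complete walk that repeats a point contains a cycle on $t\ge2$ distinct points, with two consecutive edges in different directions. Given the other points, the point between these edges lies in two slabs that meet at an angle of order $\delta$. This has probability at most $C/\{\delta(n\log n)^2\}$. The other points form a path, so $P\le\delta^{-1}(C/\log n)^t$.
\end{itemize}
For each $t$ there are at most $k2^t$ sequences of levels. Combining these counts with Step 3, \eqref{eq:hell} and \eqref{eq:mean}, we obtain
\[
E\sum_{|\mathcal C|\le\log n}d_{\mathcal C}^2\le C\left\{\frac{n^2a_k^4(\log n)^6}{N_k}+n\delta^2\prod_{j=1}^k\frac n{N_j}+\delta+n^{-9}\right\}.
\]
The right side tends to zero by \eqref{eq:budget}. Squared Hellinger distance is subadditive over products, so the total variation distance tends to zero. \qed

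\subsection{Proof of Theorem \ref{th:upper}}

We first relate the words used by the estimator to the ladders of the lower bound.

\begin{Lem}\label{lem:cost}
Let $r<s$. If $\mu_1,\dots,\mu_k\ge1$ satisfy $Q_j(\mu)<\alpha$ for all $j$, then $\cost(\mu)\le1-2\alpha$.
\end{Lem}

\begin{proof}
We may assume that $\mu$ is nonincreasing. Indeed, if $l$ is the last position occupied by one of the $j$ largest entries, then $Q_j$ of the sorted sequence is at most $Q_l(\mu)$. By \eqref{eq:alpha}, it suffices to find a ladder $\mu'$ of the same cost with all $P_j(\mu')<\alpha$. Write $T=\sum_j\mu_j$.

If $T\ge k\nu$, let $\mu_j'=\max\{\nu,\min(\mu_j,x)\}$, where $x\in[\nu,\mu_1]$ is chosen by continuity so that $\sum_j\mu_j'=T$. This ladder is nonincreasing with entries at least $\nu$, so $P_j(\mu')=Q_j(\mu')$. The latter is at most $Q_j(\mu)$ if $\mu_j\ge\nu$, and at most $Q_k(\mu)$ otherwise.

If $\nu+k-1\le T<k\nu$, let $\mu_k'=\nu$ and $\mu_j'=(T-\nu)/(k-1)$ for $j<k$. This ladder is nondecreasing, so $P_j(\mu')\le s\nu+rT\le Q_k(\mu)$.

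If $T<\nu+k-1$, we argue directly. Here $\nu>1$, so $1-\nu/2=2s\nu\ge(s+r)\nu$. The ladder $(\nu)$ then gives $\alpha\le1-\nu/2$, and $\cost(\mu)<\nu-1\le1-2\alpha$.
\end{proof}

Consequently, every word in $\mW$ has $\prod_j2^{i_j}\le Cn^{1-2\alpha}$, and $|\mW|\lessapprox1$. The set $\mW$ is closed under taking prefixes. Since $Q_j$ increases with $\mu_j$, the letters that can be appended to a word $\vi\in\mW$ with $|\vi|<m$ form a set $\{0,\dots,i^*\}$. We write $D_\vi=L_{i^*}$.

\paragraph{Preliminaries.} Apply Hoeffding's inequality on a fine grid to $\wh\eta$ and its gradient. With probability at least $1-1/n$, both deviate from their means on $\mB_3$ by at most the bandwidth. The mean of $\wh\eta$ is H\"older of order $r$ and is within $Cn^{-c_0}$ of $\eta$. We condition on the pilot sample in this event. Then $\wh\eta\ge1/C$ on $\mB_3$, and $U$ has bounded H\"older norm of order $r$. With C2, this gives
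\begin{equation}\label{eq:U}
\|U\|_\infty\le Cn^{-c_0},\qquad\|H_LU\|_\infty\le CL^{-r},\qquad\|H_L\tau\|_\infty\le CL^{-s}.
\end{equation}

Write $\|\psi\|=\|\varpi\psi\|_2$. Then $\|\psi\|\le C\|\psi\|_\infty$ and $\|(1-\chi)\tau\|\le Cn^{-2}$. Also $|\la\partial_lw_j,\psi\ra|\le C\|\psi\|$. The operators $K_\vc$, $S_L$ and $H_L$ are symmetric convolutions, so they commute. They are uniformly bounded on $L^1$, $L^2$ and $L^\infty$. For $L\ge n^{1/2}$ they are also uniformly bounded in $\|\cdot\|$, because
\[
\varpi(\x+\vv)/\varpi(\x)\le n^{2\min(|\vv|,1)}(1+|\vv|)^p .
\]
The word \emph{frequency} will always refer to the first coordinate.

From now on, $\va$ is a point of the net with $|\va-\bb|\le n^{-6}$, and $\vb$ is any point of the net with $|\vb-\bb|\ge n^{-1/2}$. Then
\begin{equation}\label{eq:K}
\|(I-K_\va)S_L\tau\|_\infty+\|(I-K)S_L\tau\|_\infty\le CLn^{-6},\qquad\|K_\vb H_{L_0}\tau\|_\infty\le Cn^{-2}.
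\end{equation}
The first bound holds because $\varphi_L*g$ has Lipschitz constant $CL$ and $I-K=(I-K_\vb)(I-K_\va)$. For the second, note that $K_\vb$ convolves $g$ with a smooth density of width $|\vb-\bb|/\log n$. Applying $H_{L_0}$ to that density leaves an $L^1$ norm of order $(L_0|\vb-\bb|/\log n)^{-A}$ for every $A$, and $L_0\ge n^{9/10}$.

Write $T_i=T_i(U)$, $T_\vi=T_{i_l}\cdots T_{i_1}$ and $R_L\psi=(H_LU)(H_L\psi)$. The adjoints are
\begin{equation}\label{eq:adj}
T_0^*\psi=UK\psi-R_{L_0}K\psi,\qquad T_i^*=(R_{L_{i-1}}-R_{L_i})K\quad(i\ge1).
\end{equation}
Each has norm at most $Cn^{-c_0}$ on $L^2$, on $L^\infty$ and in $\|\cdot\|$.

\begin{Lem}[Variance]\label{lem:var}
For Schwartz functions $\ell$, we have $\var\,\wh F_0(\ell)\lessapprox n^{-1}\|\ell\|_2^2$ and $\var\,\wh F(\ell)\lessapprox n^{-2\alpha}\|\ell\|_2^2$.
\end{Lem}

\begin{proof}
For a Schwartz function $\phi$, the measure $\Pi_L(\delta_\z)\phi$ equals $u_\z(x_1)dx_1\otimes\delta_{\z_L}$, where
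\[
u_\z=\phi(\z)\varphi_L(\cdot-z_1)+H_L\{\varphi_L(\cdot-z_1)\phi(\cdot,\z_L)\}.
\]
Fubini's theorem gives $\int\|u_\z\|_2^2d\z\le CL\|\phi\|_2^2$. Young's inequality gives $\int\|u_\z\|_1^2d\z\le C\|\phi\|_2^2$. The operator $K$ turns this measure into a Schwartz function with $L^1$ norm at most $3\|u_\z\|_1$ and $L^2$ norm at most $3\|\kappa_n\|_2\|u_\z\|_2$. Hence, for bounded $\psi$,
\begin{align}
E\|T_i(\wh U)\phi\|_2^2&\lessapprox(n^{-2c_0}+L_i/n)\|\phi\|_2^2,\label{eq:v1}\\
\var\la T_i(\wh U)\phi,\psi\ra&\le C\|\psi\|_\infty^2\|\phi\|_2^2/n',\qquad \var\la\phi,\wh M\ra\le C\|\phi\|_2^2/n'.\label{eq:v2}
\end{align}
The first bound in \eqref{eq:v2} also holds with $\Pi_L$ in place of $T_i$.

Decompose one term of \eqref{eq:F} into martingale differences by revealing $\wh U_1,\dots,\wh U_l,\wh M$ in turn. The difference for $\wh U_j$ is covered by \eqref{eq:v2}, with $\phi=T_{i_{j-1}}(\wh U_{j-1})\cdots T_{i_1}(\wh U_1)\ell$ and the bounded function $\psi=T_{i_{j+1}}^*\cdots T_{i_l}^*M$. The difference for $\wh M$ is covered by the second bound in \eqref{eq:v2}. By \eqref{eq:v1}, the term has variance $\lessapprox n^{-1}\prod_j2^{i_j}\|\ell\|_2^2$. Lemma \ref{lem:cost} completes the proof.
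\end{proof}

\begin{Lem}[Mean]\label{lem:mean}
For every Schwartz function $\ell$ with frequencies in $[-n^3,n^3]$, we have $E\wh F(\ell)=\la\ell,F\ra$, where
\[
F=\tau+\sum_{\vi\in\mW,\ |\vi|<m}(-1)^{|\vi|}T_\vi^*R_{D_\vi}\tau+e,\qquad\|e\|\le C|\mW|n^{-2},
\]
and $e$ does not depend on $\ell$. The same holds for $\wh F_0$, with a function $F_0$, the set $\mW_0$, and $D_\vi=L_0$.
\end{Lem}

\begin{proof}
The folds are independent, so $E\wh F(\ell)=\sum_\vi(-1)^{|\vi|}\la T_\vi\ell,\ \tau+U\tau-(1-\chi)\tau\ra$. Let $|\vi|<m$. The functions $T_{\vi'}\ell$ for the one-letter extensions $\vi'$ of $\vi$ sum to $K\Pi_{D_\vi}(U)T_\vi\ell$. The function $\Pi_{D_\vi}(U)T_\vi\ell$ has frequencies in $[-2n^3,2n^3]$. The inner product of this sum with $\tau$ is therefore
\[
\la T_\vi\ell,U\tau\ra-\la T_\vi\ell,R_{D_\vi}\tau\ra+\la\Pi_{D_\vi}(U)T_\vi\ell,(K-I)S_{2n^3}\tau\ra .
\]
The extensions have the opposite sign to $\vi$, so the terms $\la T_\vi\ell,U\tau\ra$ cancel. Three kinds of term go into $e$. Those with $K-I$ are bounded by \eqref{eq:K}. Those with $(1-\chi)\tau$ have norm $O(n^{-2})$. Finally, for $|\vi|=m$, we have $\|T_\vi^*(U\tau)\|\le Cn^{-c_0m}\le Cn^{-2}$.
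\end{proof}

To measure the roughness of the link, define
\[
|\psi|_-=\sum_{i\ge0}L_i^{-r}\|S_{L_i}\psi\|,\qquad h=H_{L_0}\tau,\qquad G=|h|_- .
\]
Let $G_*$ be the part of the sum defining $G$ in which $L_i\le N$. Since $\|h\|\le\|S_Nh\|+CN^{-s}$,
\begin{equation}\label{eq:GG}
\|h\|\le N^rG_*+CN^{-s},\qquad G\le C(G_*+N^{-s-r}).
\end{equation}

\begin{Lem}[Bias]\label{lem:bias}
{\rm(a)} $|F_0-\tau|_-\le CL_0^{-r}(G+n^{-2})$. In particular, $\|S_{L_0}(F_0-\tau)\|\le C(G+n^{-2})$.

{\rm(b)} If $r<s<1/2-r$ and $G\lessapprox\gamma$, then $\|F-\tau\|\lessapprox n^{-\alpha}$.
\end{Lem}

\begin{proof}
Let $V$ be $U$ or $H_DU$. In either case $\|H_LV\|_\infty\le CL^{-r}$ for all $L$.

(a) Write $\psi=S_{8L}\psi+\sum_{L'=8L,16L,\dots}(S_{2L'}-S_{L'})\psi$. The product of $S_{L'/8}V$ with the term indexed by $L'$ has no frequency in $[-2L,2L]$. Hence
\[
\|S_L(V\psi)\|\le C\|V\|_\infty\|S_{8L}\psi\|+C\sum_{L'}L'^{-r}\|(S_{2L'}-S_{L'})\psi\|.
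\]
Multiply by $L^{-r}$ and sum over $L=L_0,L_1,\dots$ to get $|V\psi|_-\le C(\|V\|_\infty+L_0^{-r})|\psi|_-$. Thus $T_0^*$ is bounded in $|\cdot|_-$, and $|R_{L_0}\tau|_-\le CL_0^{-r}G$. Now apply Lemma \ref{lem:mean}.

(b) Here $L_0=n$ and $\gamma\le CN^{-s-r}$. Define $|\psi|_+=\max\{n^r\|\psi\|,\ \sup_{L\ge n}L^r\|H_L\psi\|\}$. The operator $H_L$ annihilates $(S_{L/8}V)(S_{L/8}\psi)$, so
\[
\|H_L(V\psi)\|\le C\|V\|_\infty\|H_{L/8}\psi\|+CL^{-r}\|\psi\|.
\]
It follows that
\begin{equation}\label{eq:prod}
|V\psi|_+\le C\|V\|_\infty|\psi|_++C\|\psi\|.
\end{equation}
By \eqref{eq:adj}, $T_0^*$ is therefore bounded in $|\cdot|_+$, and for $i\ge1$,
\begin{equation}\label{eq:steps}
|T_i^*\psi|_+\le CL_i^{-r}|\psi|_+,\qquad\|T_i^*\psi\|\le CL_i^{-r}\min\{\|\psi\|,\ L_i^{-r}|\psi|_+\}.
\end{equation}

Fix $\vi\in\mW$ with $|\vi|<m$, and put $D=D_\vi$ and $\bar D=\max(D,N)$. The function $H_D\tau$ equals $h$ or $H_Dh$. So \eqref{eq:U} and \eqref{eq:GG} give $\|H_D\tau\|\lessapprox\bar D^{-s}$. Since $s>r$, we also have
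\[
L^r\|H_LH_D\tau\|\lessapprox L^r\max(L,\bar D)^{-s}\le\bar D^{r-s}.
\]
With \eqref{eq:prod}, these bounds yield
\[
\|R_D\tau\|\lessapprox D^{-r}\bar D^{-s},\qquad|R_D\tau|_+\lessapprox D^{-r}\bar D^{r-s}.
\]
We can now apply \eqref{eq:steps} in two ways. We can use $\|\cdot\|$ throughout. Alternatively, we can use $|\cdot|_+$ until we reach the largest nonzero letter, and switch to $\|\cdot\|$ there. The better of the two bounds is
\[
\|T_\vi^*R_D\tau\|\lessapprox\bar D^{r-s}\,\max(\bar D,L_{i_1},\dots,L_{i_l})^{-r}\,D^{-r}\prod_{j:i_j\ne0}L_{i_j}^{-r}.
\]
Let $\mu=(\mu_1,\dots,\mu_k)$ be the profile of $\vi$ followed by $\log_nD$. By \eqref{eq:Q}, the right side is at most $n^{-Q_k(\mu)}$. This $\mu$ is the profile of the first extension of $\vi$ that is excluded from $\mW$. Hence $Q_k(\mu)\ge\alpha$, and Lemma \ref{lem:mean} gives the result.
\end{proof}

\begin{Lem}[Detection]\label{lem:scan}
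Let $s<1/4$. With probability at least $1-\Lambda^{-1}$,
\begin{equation}\label{eq:scan}
|\wh G(\va)-G_*|\le G_*/10+\Lambda\gamma,\qquad\wh G(\vb)\le G_*/10+\Lambda\gamma .
\end{equation}
\end{Lem}

\begin{proof}
Here $N^{s+1/4}\asymp n^{1/2}$. Under either choice of tuning, $L^{1/4-r}n^{-1/2}\le C\gamma$ for $L_0\le L\le N$. In particular $N^{-s-r}\le C\gamma$.

Fix $\vc$ and $L=L_i\le N$. Regard $A(\x)=\varpi(\x)\wh F_0(\ell_{i,\x})$ as a random element of $L^2$. Its mean has norm $t=\|K_\vc S_LH_{L_0}F_0\|$. Let $\Gamma$ be its covariance operator. For bounded $u$ with compact support, $\la A,u\ra=\wh F_0\{K_\vc S_LH_{L_0}(\varpi u)\}$. So Lemma \ref{lem:var} shows that $\Gamma$ has norm $\lessapprox1/n$. Since $\|\ell_{i,\x}\|_2^2\lessapprox L$, its trace is $\lessapprox L/n$.

The integral in \eqref{eq:G} is $W=\la A,A'\ra$, where $A'$ is an independent copy of $A$. It has mean $t^2$ and variance
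\[
2\la EA,\Gamma EA\ra+{\rm tr}(\Gamma^2)\lessapprox t^2/n+L/n^2.
\]
We have $(W_+^{1/2}-t)^2\le\min\{|W-t^2|,\ (W-t^2)^2/t^2\}$. Use the first bound if $t^2\le L^{1/2}/n$ and the second otherwise. This gives $E(W_+^{1/2}-t)^2\lessapprox L^{1/2}/n$. Thus $\wh G(\vc)$ has root mean square distance $\lessapprox\gamma$ from
\[
\bar G(\vc)=\sum_{i:L_i\le N}L_i^{-r}\|K_\vc S_{L_i}H_{L_0}F_0\|.
\]
By \eqref{eq:K} and Lemma \ref{lem:bias}(a), both $|\bar G(\va)-G_*|$ and $\bar G(\vb)$ are at most $C(L_0^{-r}G+n^{-2})$. By \eqref{eq:GG}, this is at most $G_*/10+\gamma$. Chebyshev's inequality completes the proof.
\end{proof}

\paragraph{The tournament.} If an event fails with probability at most $\Lambda^{-1}$ in each batch, it fails in at least half of the batches with probability at most $(4/\Lambda)^{J/2}\le n^{-6p-1}$. So, when $s<1/4$, the medians satisfy \eqref{eq:scan} for all $\vb$ simultaneously, outside an event of probability $C/n$. If the threshold in Step 3 of the algorithm is then exceeded, we have $G_*\ge\Lambda^2\gamma/2$, and $\va$ wins. If it is not exceeded, \eqref{eq:scan} and \eqref{eq:GG} give
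\begin{equation}\label{eq:small}
G\le C\Lambda^2\gamma .
\end{equation}
When $s\ge1/4$, \eqref{eq:small} always holds, because $G\le CL_0^{-s-r}$.

The number $G$ is not random. If \eqref{eq:small} fails, then $\va$ beats every $\vb$ outside the exceptional event. If it holds, then $\va$ beats every $\vb$ with $|\vb-\bb|>2|\wt\bb-\bb|+n^{-6}$.

Suppose that $\va$ beats all points of the net at distance more than $R$ from it. By Step 4 of the algorithm, no point at distance more than $R$ from $\wh\bb$ beats $\wh\bb$. If $\va\ne\wh\bb$, one of them beats the other, so $|\wh\bb-\va|\le R$. In view of \eqref{eq:lip}, it remains to bound $\max_\vb|\wt\Theta-\Theta|$ under \eqref{eq:small}. Exceptional events of probability $C/n$ contribute $O(1/n)$ to the risk. Below, $\ell=S_{L_0}\partial_lw_j$, so that $\la\ell,\tau\ra=\Theta_{jl}+O(n^{-2})$.

\paragraph{Tuning (I).} If $r<s<1/2-r$, Lemmas \ref{lem:var} and \ref{lem:bias}(b) show that $\wh F(\ell)$ has root mean square error $\lessapprox n^{-\alpha}$. Otherwise $s\le r$ or $s+r=1/2$. In these cases $\gamma\le n^{-\alpha}$ by Theorem \ref{th:explicit}(a) and (b), whose proof uses only \eqref{eq:alpha}. Lemmas \ref{lem:var} and \ref{lem:bias}(a) then give the same error bound. By Chebyshev's inequality and the bound for medians, $\max_\vb|\wt\Theta-\Theta|\lessapprox n^{-\alpha}$ with probability $1-O(1/n)$.

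\paragraph{Tuning (II).} Now $\wh F=\wh F_0$ and $n'\asymp n$. By Lemma \ref{lem:bias}(a) and \eqref{eq:small}, the bias is $O(n^{-1/2})$. To avoid a logarithm from the maximum over $\vb$, we isolate the leading noise term
\[
\Xi=\la\ell,\wh M-M\ra-\la\Pi_{L_0}(\wh U_1-U)\ell,\ \tau\ra .
\]
It does not depend on $\vb$, and $E\Xi^2\le C/n$ by \eqref{eq:v2}. We claim that
\begin{equation}\label{eq:rem}
\var\{\wh F_0(\ell)-\Xi\}\lessapprox n^{-1-\varepsilon}.
\end{equation}
The empty word contributes the first term of $\Xi$. For the other words, consider the martingale differences in the proof of Lemma \ref{lem:var}. Those after the first have $E\|\phi\|_2^2\lessapprox n^{-\varepsilon}$ by \eqref{eq:v1}. The first difference of a word of length at least two has $\|\psi\|_\infty\le Cn^{-c_0}$. All of these have variance $\lessapprox n^{-1-\varepsilon}$.

The only remaining difference is $-\la\Pi_{L_0}(\wh U_1-U)\ell,KM\ra$. We compare it with the second term of $\Xi$, using
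\[
KM-\tau=K(U\tau)+(K-I)\tau-K\{(1-\chi)\tau\}.
\]
The first function is bounded by $Cn^{-c_0}$. In the second, we may replace $\tau$ by $S_{n^3}\tau$ without changing the inner product, and then use \eqref{eq:K}. The third vanishes on $\mB_{3/2}$. Outside that ball, $\Pi_{L_0}(\delta_\z)\ell$ has total variation $O(n^{-2})$ uniformly in $\z$, because $\varphi$ is a Schwartz function and $w_j$ is supported in $\mB_1$. This proves \eqref{eq:rem}.

By Chebyshev's inequality, $|\wh F_0(\ell)-E\wh F_0(\ell)-\Xi|\le n^{-1/2}$ with probability at least $1-\Lambda^{-1}$ in each batch. Hence, with probability $1-O(1/n)$,
\[
\max_\vb|\wt\Theta-\Theta|\le Cn^{-1/2}+C\sum|\Xi|.
\]
The sum runs over the boundedly many batches and entries of $\Theta$, so its expectation is $O(n^{-1/2})$. \qed

\subsection{Proof of Theorem \ref{th:explicit}}

Every ladder has $P_k(\mu)\ge(s+r)\nu$, so $\alpha\ge\min\{1/2,(s+r)\nu\}$.

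(a) We have $(s+r)\nu\ge1/2$ exactly when $r\ge1/4$ or $s+r\ge1/2$. If $(s+r)\nu<1/2$, a ladder with one entry slightly above $\nu$ gives $\alpha<1/2$.

(b) Here $\nu=2/(1+4s)$. The ladder $(\nu)$ has $\{1-\cost(\mu)\}/2=2s\nu\le(s+r)\nu$, so $\alpha=(s+r)\nu$.

(c) Here $\nu=1$ and $\theta=1-r/s\in(0,1)$. Let
\[
V(u)=\sum_{j\ge0}(u\theta^j-1)_+=\max_{k\ge0}\sum_{j=0}^{k-1}(u\theta^j-1),
\]
and let $\lambda>1$ solve $V(\lambda)=1-2(s+r)\lambda$. By the second expression for $V$, the right side of \eqref{eq:stair} equals $\alpha'=(s+r)\lambda$. Consider the ladder $\mu_j=\lambda\theta^{j-1}$, continued while its entries exceed one. It has cost $1-2\alpha'$, and $P_j(\mu)=\alpha'$ for all $j$. Hence $\alpha\le\alpha'<1/2$.

For the reverse inequality, it suffices to show that a ladder with all $P_j(\mu)\le\alpha'$ has cost at most $V(\lambda)$. The constraint for $j=1$ gives $\mu_1=\lambda-d$ with $0\le d\le\lambda-1$. For $j\ge2$, the constraints give
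\[
\mu_j\le u_j:=\Big(\alpha'-r\mu_1-r\sum_{i<j}\mu_i\Big)\Big/s.
\]
Hence $u_{j+1}=u_j-(1-\theta)\mu_j\ge\theta u_j$, and
\[
\sum_{j=2}^k\mu_j=\frac{u_2-u_{k+1}}{1-\theta}\le u_2\sum_{j=0}^{k-2}\theta^j.
\]
So $\cost(\mu)\le\lambda-d-1+V(u_2)$, where $u_2=\theta\lambda+2(1-\theta)d$.

Now $\lambda\le2/(1+2s+2r)$. Since $s\ge1/4$, this gives $d\le2(s-r)/(1+2s+2r)$. Thus
\[
\frac{u_2}\theta=\lambda+\frac{2rd}{s-r}\le\frac{2+4r}{1+2s+2r}\le2.
\]
If $u\le2\theta$ and $V(u)$ has $l\ge1$ positive terms, then $\theta^l>\theta/u\ge1/2$. So the slope $(1-\theta^l)/(1-\theta)$ of $V$ is at most $1/\{2(1-\theta)\}$ on $(0,2\theta)$. Therefore $V(u_2)\le V(\theta\lambda)+d$, and $\cost(\mu)\le\lambda-1+V(\theta\lambda)=V(\lambda)$. This proves \eqref{eq:stair}.

The term $k=1$ in \eqref{eq:stair} is $\alpha_{\rm DR}$. It is minimal exactly when $2\theta/(1+2s+2r)\le1$, which is the stated inequality.

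Finally, fix $s$ and let $x=\log\lambda/\log(1/\theta)$. The integer $k$ is the unique minimizer when $k-1<x<k$. The function $x$ is continuous in $r$ and tends to zero as $r\uparrow1/2-s$. As $r\to0$, the equation for $\lambda$ forces $\lambda\to1$ and $V(\lambda)\to1-2s>0$, so $x\to\infty$. Hence every $k$ occurs on an interval. Comparing the sum $V(\lambda)$ with an integral gives $V(\lambda)\sim s(\lambda-1)^2/(2r)$, which yields the expansion of $\alpha-s$. \qed

\subsection{Proof of Theorem \ref{th:multi}}

For the lower bound, set $g_2=\dots=g_{d_0}=0$ and use $Z_1$ in place of $Z$ in the proof of Theorem \ref{th:lower}.

For the upper bound, the $d$th entry of ${\rm cov}(\Z\mid\X)^{-1}\{\Z-E(\Z\mid\X)\}Y$ has conditional mean $g_d(\bb\trans\X)$ and bounded conditional second moment. Compute the statistics of Section \ref{sec:best} for each entry. If $s<1/4$ and some entry exceeds the threshold in Step 3, let the first such entry decide the comparison. Otherwise, stack the $d_0$ matrices $\wt\Theta$ and compute $\wt\bb$ from the stacked matrix. Condition C4 entered the proof of Theorem \ref{th:upper} only through \eqref{eq:lip}, which holds for the stacked matrix. The rest of that proof applies to each entry without change. \qed

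\end{document}
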